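# Optimality and Duality with Few Multipliers for Minmax Problems with Convexlike Derivatives along Arcs

Claude

*Autonomous unpublished manuscript*

We bound the number of multipliers needed in the optimality conditions for the problem

$$\min_x\ \max_{y\in Y}\phi(x,y)\quad\text{subject to } g(x)\le 0,$$

where $Y$ is a compact metric space. The right derivatives along arcs are assumed to be convexlike and continuous in $y$. We also assume either that they are uniform in $y$ or that the data are arcwise connected with respect to the same arcs. No closedness or uniform boundedness is required. If the derivatives of the objective shatter at most $d$ active points with gap $\gamma$, then for every $k>d$ a Fritz John rule holds with $k$ points of $Y$ and error at most

$$\Big(1+C\,\frac{(d+1)k}{(k-d)^2}\Big)\gamma,$$

where $C$ is an absolute constant. The threshold $k>d$ and the leading coefficient $1$ are both optimal. If one $d$ serves for all $\gamma$, the rule is exact with $d+1$ points. An example shows that the exact rule of Mehra and Bhatia can fail under their hypotheses. For arcwise connected data we give a sufficient condition and, under a constraint qualification, bound the gap of a Mond–Weir type dual.

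## 1. INTRODUCTION

Schmitendorf [18] studied the static minmax problem

$$\text{(P)}\qquad \text{Minimize } f(x)=\max_{y\in Y}\phi(x,y)\quad\text{subject to } g_j(x)\le0,\ 1\le j\le m,\quad x\in X,$$

where $X\subseteq\mathbb R^n$, $Y$ is compact, and each $\phi(x,\cdot)$ is continuous. For smooth data he obtained a multiplier rule with at most $n+1$ points of $Y$. Tanimoto [19] based a duality theory on this rule, and Dolgopolik [6] gives a recent account of the smooth case.

Mehra and Bhatia [15] replaced gradients by the right derivatives along arcs of Avriel and Zang [4]. Their main result, [15, Theorem 3.1], asserts an exact rule with an unspecified finite number of points of $Y$. It assumes that the derivatives are convexlike and satisfy a closedness condition of Jeyakumar and Gwinner [13]. Without closedness, Fan's minimax theorem [7] gives a multiplier that is a measure. Ruiz Galán [17] characterized the families for which the underlying alternative holds with a finitely additive multiplier. None of these results bounds the support of the multiplier.

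Such bounds are known in other settings. For linear or convex data in normed spaces there are the dimension-free Carathéodory and Helly theorems [1, 11]. There is also the estimate of Reis and Rothvoss [16] by a dyadic sum of vector balancing constants. Closest to our approach are results that use combinatorial dimensions. Hanneke, Livni, and Moran [9, Proposition 13] proved a Helly type bound, linear in the VC dimension, for majority votes of binary functions. For uniformly bounded real families one may sample from the multiplier measure and apply the uniform convergence theorems at the optimal scale of [2, 3]. The sampling error then depends on the uniform bound and decays like the inverse square root of the sample size. Bullins et al. [5] bounded the oracle complexity of convex minimization through the larger sequential fat-shattering dimension of a linear class.

In this paper, we prove a theorem of the alternative for convexlike families (Theorem 2.1) and deduce the rule stated in the abstract (Theorem 3.1). The estimate uses the fat-shattering dimension at a single scale. It is the dimension of the family itself, which may be $1$ while that of the convex hull is infinite. The estimate applies from the least possible number $d+1$ of points onward. As $k$ grows, it approaches the optimal value $\gamma$ at the rate $(d+1)/k$, whatever the size of the functions. We do not claim that this second order term is optimal.

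Theorem 3.1 also corrects [15, Theorem 3.1], which does not hold as stated. Example 3.1 shows that an error term is unavoidable under the hypotheses of [15]. Example 3.2 shows that an assumption such as the uniformity in $y$, used tacitly there, is needed as well.

## 2. PRELIMINARIES

**DEFINITION 2.1** [4]. A set $X\subseteq\mathbb R^n$ is *arcwise connected* (AC) if any $u,x\in X$ are joined by a continuous arc $H_{u,x}:[0,1]\to X$ with $H_{u,x}(0)=u$ and $H_{u,x}(1)=x$. A function $\varphi$ on $X$ is *arcwise connected* (CN) with respect to these arcs if

$$\varphi(H_{u,x}(\theta))\le(1-\theta)\varphi(u)+\theta\varphi(x),\qquad u,x\in X,\ \theta\in[0,1].$$

Its right derivative, when it exists, is the real number

$$\varphi^+(H_{u,x}(0))=\lim_{\theta\downarrow0}\frac{\varphi(H_{u,x}(\theta))-\varphi(u)}{\theta}.$$

In the rest of this section $Z$ is a nonempty compact metric space, and a *family* is a nonempty subset of $C(Z)$. For a family $A$ and a nonempty compact $S\subseteq Z$, put

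$$c[S]=\max_{z\in S}c(z),\qquad v_S(A)=\inf_{c\in A}c[S],\qquad v(A)=v_Z(A).$$

**DEFINITION 2.2** (cf. [12]). A family $A$ is *subconvexlike* if for all $c,c'\in A$, $\theta\in[0,1]$ and $\eta>0$ there is $c''\in A$ with $c''\le(1-\theta)c+\theta c'+\eta$ on $Z$.

We use *convexlike* in its usual sense: the inequality holds with $\eta=0$ for some $\theta\in(0,1)$ independent of $c,c'$. Iteration then gives it for a dense set of $\theta$, so convexlike families are subconvexlike.

**DEFINITION 2.3** [14]. Let $\gamma>0$. A family $A$ *$\gamma$-shatters* a finite set $T\subseteq Z$ if there is $u:T\to\mathbb R$ such that, for every $T'\subseteq T$, some $c\in A$ satisfies

$$c\ge u+\gamma\ \text{ on }T',\qquad c\le u\ \text{ on }T\setminus T'.$$

The *fat-shattering dimension* $d_A(\gamma)$ is the supremum of the sizes of such sets.

Here $\gamma$ is the full gap between the two levels. For integers $k>d\ge0$ we write

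$$\kappa(k,d)=1+C\,\frac{(d+1)k}{(k-d)^2},\qquad C=5\cdot10^6 .$$

No attempt is made to optimize $C$.

**THEOREM 2.1.** *Let $A$ be subconvexlike, and suppose that no $c\in A$ is negative everywhere on $Z$.*

(a) *If $d_A(\gamma)\le d<k$, there are $z_1,\dots,z_k\in Z$ and $\lambda_i\ge0$ with $\sum\lambda_i=1$ such that*

$$\sum_{i=1}^k\lambda_i c(z_i)\ge-\kappa(k,d)\gamma,\qquad\forall c\in A.\tag{2.1}$$

(b) *If $d_A(\gamma)\le d$ for every $\gamma>0$, then (2.1) holds with $k=d+1$ and right side $0$.*

We need five lemmas. The first is a form of Fan's theorem [7].

**LEMMA 2.1.** *If $B$ is subconvexlike and $v(B)\ge0$, there is a Borel probability measure $\rho$ on $Z$ with $\int c\,d\rho\ge0$ for all $c\in B$.*

*Proof.* The set $U=\{u\in C(Z):u>c\text{ for some }c\in B\}$ is open and convex, and it misses the cone $\{u\le0\}$. Hence some nonzero positive functional is nonnegative on $U$. Normalize it and apply the Riesz representation theorem. ∎

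The second is the extension of Sauer's lemma due to Haussler and Long [10]. We include a proof by Pajor's method of counting shattered sets.

**LEMMA 2.2.** *Let $d\le k$. If $P\subseteq\{0,\dots,q-1\}^k$ does not $1$-shatter any $d+1$ coordinates, then*

$$|P|\le\sum_{i\le d}\binom ki(q-1)^i\le\binom kd q^d.$$

*Proof.* Say that $P$ realizes $(T,u)$, where $u\in\{0,\dots,q-2\}^T$, if it $1$-shatters $T$ with levels $u$. We show by induction on $k$ that every $P$ realizes at least $|P|$ pairs. This is clear for $k=0$.

Split $P$ into slices according to the last coordinate. Suppose that $(T,u)$, with $k\notin T$, is realized by exactly the slices $j_1<\dots<j_s$, where $s\ge1$. Then $P$ realizes $(T,u)$ and the $s-1$ pairs $(T\cup\{k\},(u,j_i))$, $i<s$. Summing over $(T,u)$ completes the induction.

Under the hypothesis every realized pair has $|T|\le d$, which gives the first inequality. The sum counts the vectors in $\{0,\dots,q-1\}^k$ with at most $d$ nonzero entries, which gives the second. ∎

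The next lemma removes indices from a finite system. It borrows from linear programming the device of perturbing the right side to exclude degeneracy.

**LEMMA 2.3.** *Let $B$ be subconvexlike with $d_B(\gamma)\le d$. Let $r\ge1$ be an integer and $1\le|S|\le d+2r$. Then some nonempty $S'\subseteq S$ with $|S'|\le d+r$ satisfies*

$$v_{S'}(B)\ge v_S(B)-15(1+d/r)^2\gamma .$$

*Proof.* Put $k=d+r$. We may suppose that $|S|>k$ and that $v_S(B)$ is finite. Let $q=\lceil15k^2/r^2\rceil$, choose $\gamma'>\gamma$ with $(q-1)\gamma'\le15\gamma k^2/r^2$, and set

$$\Gamma=\{v_S(B)-j\gamma':0\le j<q\}.$$

For $T\subset S$ with $|T|=k$, let $P_T$ consist of the points of $\Gamma^T$ that lie in the closure of $\{c|_T:c\in B\}$. If $P_T$ $\gamma'$-shattered $d+1$ points, then $B$ would $\gamma$-shatter them. Thus $|P_T|\le\binom kr q^d$ by Lemma 2.2. The proportion of $u\in\Gamma^S$ with $u|_T\in P_T$ for some $T$ is therefore at most

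$$\binom{k+r}{r}\binom kr q^{-r}\le\Big(\frac{2e^2k^2}{r^2q}\Big)^r<1 .$$

Fix $u\in\Gamma^S$ for which there is no such $T$.

No $c\in B$ satisfies $c<u$ on $S$. Let $S'\subseteq S$ be minimal with this property. Then $S'\ne\emptyset$ and $v_{S'}(B)\ge\min\Gamma$, so it remains to show that $|S'|\le k$.

Suppose that $|S'|>k$. Fix $z_0\in S'$ and put $T_0=S'\setminus\{z_0\}$. By minimality, $F=\{c\in B:c<u\text{ on }T_0\}$ is nonempty. Moreover $p=\inf_{c\in F}c(z_0)\ge u(z_0)$. Choose $c_\nu\in F$ with $c_\nu(z_0)\to p$. We claim that $c_\nu\to u$ on $T_0$.

Otherwise there are $z\in T_0$ and $\delta>0$ with $c_\nu(z)\le u(z)-\delta$ along a subsequence. By minimality, some $c'\in B$ satisfies $c'<u$ on $S'\setminus\{z\}$. Fix $\theta\in(0,1)$ with $\theta(c'(z)-u(z))<(1-\theta)\delta$. Along the subsequence we have $(1-\theta)c_\nu+\theta c'<u$ on $T_0$. Since $B$ is subconvexlike, it follows that

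$$p\le(1-\theta)c_\nu(z_0)+\theta c'(z_0).$$

In the limit $p\le c'(z_0)<u(z_0)\le p$, which is impossible. The claim follows. As $|T_0|\ge k$, it contradicts the choice of $u$. ∎

From now on $D=d+1$ and $N=12D$. The following lemma transfers a fraction of the maximum to $N$ points. Its proof uses the double sampling of Vapnik and Chervonenkis [20].

**LEMMA 2.4.** *Let $B$ be subconvexlike, with $v(B)$ finite and $d_B(\gamma)\le d$. For $0<\theta\le1/48$ there is a nonempty $S\subseteq Z$ with $|S|\le N$ such that*

$$\theta\,c[S]+(1-\theta)\,c[Z]\ge v(B)-(\theta+48\theta^2)\gamma,\qquad\forall c\in B.\tag{2.2}$$

*Proof.* Subtracting a constant, assume that $v(B)=0$, and take $\rho$ from Lemma 2.1. Put

$$a=\frac{\theta\gamma}{1-24\theta},\qquad h=\gamma+23a.$$

Then $\theta=a/(a+h)$ and $h\le(1+48\theta)\gamma$. We first find $S$ with $1\le|S|\le N$ such that

$$\text{no } c\in B \text{ satisfies both } c[Z]<a \text{ and } c[S]<-h.\tag{2.3}$$

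Suppose there is none. Then the open sets $\{c<-h\}^N$, for $c\in B$ with $c[Z]<a$, cover $Z^N$. Using a finite subcover, assign to each $N$-tuple, in a Borel manner, one such function that is less than $-h$ on the tuple. Each assigned function satisfies $c<a$ and $\int c\,d\rho\ge0$. Hence

$$\rho\{c<-23a\}\le1/24 .$$

Draw independent points $z_i^0,z_i^1$, $1\le i\le N$, with law $\rho$. For $s\in\{0,1\}^N$ let $c_s$ be the function assigned to $(z_i^{s_i})_i$. It is independent of the other $N$ points. Call $s$ *good* if $c_s(z_i^{1-s_i})<-23a$ for at most $d$ indices $i$. The expected number of such indices is at most $N/24=D/2$. By Markov's inequality, each $s$ is good with probability at least $1/2$. Fix an outcome with at least $2^{N-1}$ good vectors.

For each good $s$ choose a set $J$ of $N-d$ indices such that, for $i\in J$,

$$c_s(z_i^0)<-h\ \text{ if }s_i=0,\qquad c_s(z_i^0)\ge-h+\gamma\ \text{ if }s_i=1.$$

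For fixed $J$, the restrictions $s|_J$ obtained in this way cannot $1$-shatter $D$ coordinates. Indeed, the corresponding points $z_i^0$ would be distinct and $\gamma$-shattered by $B$. Lemma 2.2 with $q=2$, together with $\sum_{i\le D}\binom Ni\le(eN/D)^D$, gives

$$2^{N-1}\le\binom Nd\,2^d\sum_{i\le d}\binom Ni\le2^{D-1}(12e)^{2D}.$$

Thus $4096\le2(12e)^2<2200$. This contradiction proves (2.3).

Now let $c\in B$ and $\tau=a/(a+c[Z])\in(0,1]$, so that $\tau c[Z]<a$. Given $\eta>0$, choose $c^0\in B$ with $c^0[Z]<\eta$. Some $c''\in B$ satisfies

$$c''\le\tau c+(1-\tau)c^0+\eta\le\tau c+2\eta .$$

If $\tau c[S]<-h$, this contradicts (2.3) for small $\eta$. Hence $a\,c[S]+h\,c[Z]\ge-ah$. Division by $a+h$ yields (2.2). ∎

Call a functional $p(c)=\sum_l\beta_l\,c[S_l]$, with finitely many coefficients $\beta_l\ge0$, a *max-form*. For $c''$ as in Definition 2.2,

$$p(c'')\le(1-\theta)p(c)+\theta p(c')+\eta\sum_l\beta_l.\tag{2.4}$$

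In particular, if $B$ is subconvexlike, so is every nonempty set $\{c\in B:p(c)<t\}$.

**LEMMA 2.5.** *Let $B$ be subconvexlike, let $b$ be a max-form bounded on $B$, and let $w\in\mathbb R$. Suppose that for every real $t$ there is a max-form $p_t$ such that*

$$c\in B,\ b(c)<t\quad\Longrightarrow\quad p_t(c)\ge w-t .$$

*Then for every $\eta>0$ there are $t,t'$ with $b+\max(p_t,p_{t'})\ge w-\eta$ on $B$.*

*Proof.* Choose $t_l=t_0+l\eta$, $0\le l\le L$, with $b(B)\subseteq[t_0,t_L)$. For $1\le l\le L$ put

$$J_l=\{t:\ b(c)<t\text{ and }p_{t_l}(c)<w-\eta-t\text{ for some }c\in B\}.$$

By (2.4), $J_l$ is an interval, possibly empty. It lies in $(t_0,\infty)$, and by hypothesis it misses $[t_{l-1},t_l]$. Also $J_L$ misses $[t_L,\infty)$, because $p_{t_L}\ge w-t_L$ on all of $B$. Hence these intervals have no common point, and $J_l\cap J_{l'}=\emptyset$ for some $l,l'$.

If some $c$ violated the conclusion for $t_l,t_{l'}$, every $t$ slightly larger than $b(c)$ would belong to $J_l\cap J_{l'}$. ∎

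*Proof of Theorem 2.1.* In Steps 1–3 we assume that $0\le c[Z]\le M$ for all $c\in A$. We find a set $S$ with $|S|\le k$ and $v_S(A)\ge-\kappa(k,d)\gamma$. Step 4 removes the bound $M$.

*Step 1. Every subconvexlike family $B\subseteq A$ has a set $S$ with*

$$|S|\le N,\qquad v_S(B)\ge v(B)-1800\gamma.\tag{2.5}$$

Let $E$ be the supremum, over all such $B$, of $v(B)-\sup_{1\le|S|\le N}v_S(B)$. Take $\theta=1/48$ and fix $B$. Lemma 2.4 gives $S_0$ with $|S_0|\le N$ such that $b(c)=\theta c[S_0]$ satisfies

$$b(c)+(1-\theta)c[Z]\ge w_0:=v(B)-2\theta\gamma,\qquad c\in B.$$

In particular $-2\gamma-48M\le c[S_0]\le M$. So $b$ is bounded on $B$ and, $B$ being arbitrary, $E$ is finite.

Let $\eta>0$. If $B_t=\{c\in B:b(c)<t\}$ is nonempty, it is subconvexlike and $(1-\theta)v(B_t)\ge w_0-t$. By the definition of $E$, some set $T_t$ with $|T_t|\le N$ satisfies

$$(1-\theta)c[T_t]\ge w_0-(1-\theta)E-\eta-t,\qquad c\in B_t .$$

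If $B_t$ is empty, any singleton serves as $T_t$. Lemma 2.5 now gives a set $T=S_0\cup T_t\cup T_{t'}$ with $|T|\le3N$ and

$$v_T(B)\ge v(B)-2\theta\gamma-(1-\theta)E-2\eta .$$

Put $r=N-d$. Then $r>11d$ and $d+4r\ge3N$. Apply Lemma 2.3 with $2r$ and then with $r$. This reduces $T$ to at most $N$ points at a cost of at most $30(12/11)^2\gamma<36\gamma$. Letting $\eta\to0$ and taking the supremum over $B$, we obtain

$$E\le2\theta\gamma+(1-\theta)E+36\gamma .$$

Hence $E\le1730\gamma$, which proves (2.5).

*Step 2. The case $d<k<24D$.* Put $r=k-d$ and start from the set given by (2.5) for $A$. If $k<N$, let $i$ be the least integer with $d+2^ir\ge N$. Apply Lemma 2.3 successively with $2^{i-1}r,\dots,2r,r$. The total cost is at most

$$15\gamma\sum_{j\ge0}\frac{N^2}{4^jr^2}=2880\,\frac{D^2}{r^2}\,\gamma .$$

If $k\ge N$, no reduction is needed. Since $D\le k$ and $1\le24Dk/r^2$, in both cases we obtain at most $k$ points with $v_S(A)\ge-46080\,\gamma Dk/r^2$.

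*Step 3. The case $k\ge24D$.* We apply Lemma 2.4 repeatedly, with step sizes of the kind used in the Frank–Wolfe method [8]. Put $J=\lfloor k/(24D)\rfloor-1$, $R=J+94$, and

$$\sigma_j=\frac{(R-j)(R-j+1)}{R(R+1)},\qquad\theta_j=\frac2{R-j+1}.$$

Then $\sigma_0=1$. For $j<J$ we have $\sigma_{j+1}=(1-\theta_j)\sigma_j$ and $\theta_j\le1/48$. Fix $\eta>0$ and define

$$e_0=0,\qquad e_{j+1}=e_j+\sigma_j(\theta_j+48\theta_j^2)\gamma+\eta .$$

We construct sets $S_j$, $0\le j\le J$, with $|S_j|\le2Nj$ such that $b_j(c)=(1-\sigma_j)c[S_j]$ satisfies

$$b_j(c)+\sigma_jc[Z]\ge-e_j,\qquad c\in A.\tag{2.6}$$

Start with $S_0=\emptyset$ and $b_0=0$. Suppose that (2.6) holds for some $j<J$. Then $b_j$ is bounded on $A$. Whenever $A_t=\{c\in A:b_j(c)<t\}$ is nonempty, we have $\sigma_jv(A_t)\ge-e_j-t$. Lemma 2.4 therefore gives $T_t$ with $|T_t|\le N$ and

$$\sigma_j\big(\theta_jc[T_t]+(1-\theta_j)c[Z]\big)\ge-e_{j+1}+\eta-t,\qquad c\in A_t .$$

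By Lemma 2.5, (2.6) holds for $j+1$ with a set $S_{j+1}=S_j\cup T_t\cup T_{t'}$.

At $j=J$ repeat this argument with (2.5) in place of Lemma 2.4, using the max-forms $\sigma_Jc[T_t]$. We obtain a set $S$ with $|S|\le2N(J+1)\le k$ and

$$v_S(A)\ge-e_J-1800\,\sigma_J\gamma-\eta .$$

Now $\sum_{j<J}\sigma_j\theta_j=1-\sigma_J$, $\sigma_j\theta_j^2\le4/R^2$, and $\sigma_J\le94/R$. For small $\eta$ it follows that

$$-v_S(A)\le\Big(1+\frac{192+169200}{R}\Big)\gamma+(J+1)\eta\le\Big(1+\frac{170000}{R}\Big)\gamma .$$

Since $R\ge k/(24D)$, the right side is at most $\kappa(k,d)\gamma$.

*Step 4. Arbitrary $A$.* For $c\in A$ consider the closed set

$$F_{c,\gamma}=\{(z_1,\dots,z_k)\in Z^k:\max_ic(z_i)\ge-\kappa(k,d)\gamma\}.$$

Any finitely many members of $A$ belong to a subconvexlike family $\{c\in A:c[Z]<M\}$. By Steps 1–3, the sets $F_{c,\gamma}$, $c\in A$, have the finite intersection property. Thus they have a common point $(z_1,\dots,z_k)$. Lemma 2.1, applied on $\{z_1,\dots,z_k\}$ to the functions $c+\kappa(k,d)\gamma$, proves (a).

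For (b), take $k=d+1$. The sets $F_{c,\gamma}$ have the finite intersection property as both $c$ and $\gamma$ vary, since in a finite collection we may use the smallest $\gamma$. At a common point, $\max_ic(z_i)\ge0$ for all $c\in A$. Lemma 2.1 again supplies the weights. ∎

*Remark 2.1.* Replacing $A$ by its convex hull can destroy the dimension bound. Let $Z=[-1,1]$ and $c_x(z)=e^{xz}-1$, $x\in\mathbb R$. These functions are convex in $x$, so the family is convexlike. They are also monotone in $x$, so at most three patterns occur on two points, and $d_A(\gamma)\le1$ for all $\gamma$.

On the other hand, for finite $T\subset(0,1]$ the curve $(e^{xz})_{z\in T}$ lies in no affine hyperplane. Its convex hull thus contains a cube. The hull is invariant under the maps $\operatorname{diag}(e^{tz})$, so it contains arbitrarily large cubes. Hence $\operatorname{conv}A$ has infinite dimension at every scale.

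For convex families the theorem has a converse. Call a family *derived from* $A$ if it has the form $\{c|_T-u:c\in B\}$, where $B\subseteq A$ is convex, $T$ is finite, both are nonempty, and $u\in\mathbb R^T$. Let $k_A(\varepsilon)$ be the least $k$ such that every derived family with $v\ge0$ satisfies (2.1) with right side $-\varepsilon$. Put $k_A(\varepsilon)=\infty$ if there is no such $k$.

**THEOREM 2.2.** *If $A$ is convex, then $d_A(\gamma)\le k_A(\varepsilon)\,\gamma/(\gamma-\varepsilon)$ whenever $0<\varepsilon<\gamma$, and*

$$\inf\{\varepsilon>0:k_A(\varepsilon)<\infty\}=\inf\{\gamma>0:d_A(\gamma)<\infty\}.$$

*Proof.* Let $k=k_A(\varepsilon)<\infty$, and let $A$ $\gamma$-shatter a set $T$ of $p>k$ points with levels $u$. For every $\xi$ in the cube $u+[0,\gamma]^T$ and every $w\in\mathbb R^T$, the function $c$ associated with $T'=\{w>0\}$ satisfies $\langle w,c|_T\rangle\ge\langle w,\xi\rangle$. By separation, the convex hull of the $2^p$ restrictions $c|_T$ contains the cube. Hence so does $A|_T$.

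Take

$$B=\Big\{c\in A:\sum_{z\in T}(c(z)-u(z))\ge(p-k)\gamma\Big\},\qquad u'=u+(1-k/p)\gamma .$$

The derived family $\{c|_T-u':c\in B\}$ has $v\ge0$. For any $k$ distinct points of $T$, some $c\in B$ equals $u$ at those points and $u+\gamma$ at the others. Therefore $\varepsilon\ge(1-k/p)\gamma$, which gives the first assertion.

Derived families have dimension at most $d_A(\gamma)$, and $\kappa(k,d)\to1$ as $k\to\infty$. By Theorem 2.1, $d_A(\gamma)<\infty$ thus implies $k_A(\varepsilon)<\infty$ for every $\varepsilon>\gamma$. The equality follows. ∎

## 3. NECESSARY OPTIMALITY CONDITIONS

Let $X$ be an AC set with a fixed system of arcs, let $Y$ be a nonempty compact metric space, and let each $\phi(x,\cdot)$ be continuous. Write

$$I(x)=\{j:g_j(x)=0\},\qquad Y(x)=\{y\in Y:\phi(x,y)=f(x)\}.$$

At a solution $x^*$ of (P) we make the following assumptions.

**(A-1)** The right derivatives $G_x(y)=\phi^+(H_{x^*,x}(0),y)$ and $G_x(j)=g_j^+(H_{x^*,x}(0))$ exist for all $x\in X$, $y\in Y$ and $1\le j\le m$.

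**(A-2)** Each $G_x$ is continuous on $Y$.

**(A-3)** At least one of the following holds.

(a) For each $x\in X$,

$$\limsup_{\theta\downarrow0}\ \max_{y\in Y}\Big[\frac{\phi(H_{x^*,x}(\theta),y)-\phi(x^*,y)}{\theta}-G_x(y)\Big]\le0 .$$

(b) All the functions $\phi(\cdot,y)$ and $g_j$ are CN with respect to the given arcs.

Condition (a) is implicit in [15, (3.5)], where the remainder is taken to be independent of $y$. We regard $G_x$ as a function on the disjoint union $Z=Y(x^*)\sqcup I(x^*)$.

**LEMMA 3.1.** *Let $x^*$ solve (P), and assume (A-1)–(A-3). Then $G_x[Z]\ge0$ for every $x\in X$.*

*Proof.* Suppose that $G_x<0$ on $Z$, and write $x_\theta=H_{x^*,x}(\theta)$.

In case (a) we argue as in [15, Lemma 3.1]. By (A-1), $x_\theta$ is feasible for small $\theta$. Choose $\delta>0$ such that the open set $V=\{y\in Y:G_x(y)<-\delta\}$ contains $Y(x^*)$. For small $\theta$ we have $\phi(x_\theta,\cdot)\le f(x^*)-\theta\delta/2$ on $V$. On the compact set $Y\setminus V$ we have $\phi(x^*,\cdot)\le f(x^*)-\delta'$ for some $\delta'>0$, and $\phi(x_\theta,\cdot)\le\phi(x^*,\cdot)+O(\theta)$ uniformly. Hence $f(x_\theta)<f(x^*)$ for small $\theta>0$, a contradiction.

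In case (b) consider the functions $F_w=(\phi(w,\cdot)-f(x^*),\,g(w))$, $w\in X$, on $Y\sqcup\{1,\dots,m\}$. They form a convexlike family, and by optimality none of them is negative everywhere. Lemma 2.1 gives $\rho$ with $\int F_w\,d\rho\ge0$ for all $w$. As $F_{x^*}\le0$, the measure $\rho$ is carried by $\{F_{x^*}=0\}=Z$. On $Z$, the functions $F_{x_\theta}/\theta$ are bounded above by $F_x$ and tend pointwise to $G_x$. Fatou's lemma gives $\int_ZG_x\,d\rho\ge0$, again a contradiction. ∎

Put

$$X^-=\{x\in X:G_x(j)<0\text{ for all }j\in I(x^*)\},\qquad A^*=\{G_x|_{Y(x^*)}:x\in X^-\}.$$

Let $d^*(\gamma)=d_{A^*}(\gamma)$, with $d^*(\gamma)=0$ if $X^-$ is empty.

**THEOREM 3.1** (necessary optimality conditions). *Let $x^*$ solve (P). Assume (A-1)–(A-3), and let $\{G_x:x\in X\}$ be subconvexlike on $Z$. Let $d^*(\gamma)\le d<k$ and $\varepsilon=\kappa(k,d)\gamma$. Then there are $y^1,\dots,y^k\in Y(x^*)$ and multipliers $\lambda_i\ge0$, $\mu_j\ge0$, not all zero, such that*

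$$\sum_{i=1}^k\lambda_i\phi^+(H_{x^*,x}(0),y^i)+\sum_{j=1}^m\mu_jg_j^+(H_{x^*,x}(0))\ge-\varepsilon\sum_{i=1}^k\lambda_i,\qquad\forall x\in X,\tag{3.1}$$

$$\mu_jg_j(x^*)=0,\qquad1\le j\le m.\tag{3.2}$$

*If $X^-\ne\emptyset$, one can take $\sum\lambda_i=1$. If $d^*(\gamma)\le d$ for all $\gamma>0$, these conclusions hold with $k=d+1$ and $\varepsilon=0$.*

*Proof.* Set $\mu_j=0$ for $j\notin I(x^*)$, so that (3.2) holds. If $X^-$ is empty, then $I(x^*)\ne\emptyset$, and Lemma 2.1 on $I(x^*)$ gives (3.1) with $\lambda=0$ and $\mu\ne0$.

Let $X^-\ne\emptyset$. By (2.4) the family $A^*$ is subconvexlike, and by Lemma 3.1 we have $v(A^*)\ge0$. The appropriate part of Theorem 2.1 gives points $y^i$ and weights $\lambda_i$ of sum $1$ such that

$$\psi(x):=\sum_i\lambda_iG_x(y^i)+\varepsilon\ge0,\qquad x\in X^- .$$

The vectors $(\psi(x),(G_x(j))_{j\in I(x^*)})$, $x\in X$, form a subconvexlike family, and none of them has all its entries negative. By Lemma 2.1 there are nonnegative $\tau$ and $\mu_j'$, of sum $1$, with $\tau\psi(x)+\sum_j\mu_j'G_x(j)\ge0$ on $X$. Evaluation at a point of $X^-$ shows that $\tau>0$. Take $\mu_j=\mu_j'/\tau$. ∎

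*Remark 3.1.* Any two points $y,y'$ of a set $\gamma$-shattered by $A^*$ satisfy

$$\sup_{c\in A^*}|c(y)-c(y')|\ge\gamma,\tag{3.3}$$

as one sees by comparing the two opposite patterns. Hence $d^*(\gamma)$ is finite for every $\gamma$ when $A^*$ is equicontinuous.

For smooth data and straight arcs, $G_x(y)=\langle\nabla_x\phi(x^*,y),x-x^*\rangle$. Any $n+1$ gradients satisfy a linear relation $\sum w_i\nabla_x\phi(x^*,y^i)=0$ with $w\ne0$. Shattering these points would give $0\ge\gamma\sum|w_i|$. So $d^*(\gamma)\le n$ for all $\gamma$, and Theorem 3.1 gives the $n+1$ points of [18].

The first example shows that the error term cannot be removed by the closedness condition of [15]. When $I(x^*)=\emptyset$, that condition holds if the sets

$$\Omega(x^*,t)=\{u\in\mathbb R^{Y(x^*)}:u\ge G_x+t\text{ for some }x\in X\},\qquad t>0,$$

are closed in the product topology.

**EXAMPLE 3.1.** Let $Y=[0,1]$, and let $K\subset C(Y)$ be the compact convex set of $1$-Lipschitz functions with integral zero. By the Hahn–Mazurkiewicz theorem, every compact, connected, locally connected metric space is a continuous image of $[0,1]$. So there is a continuous map $p$ from the unit circle onto $K$. Take $X=\mathbb R^2$, $g\equiv-1$, $\phi(0,\cdot)=0$, and

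$$\phi(x,\cdot)=|x|\,p(x/|x|),\qquad x\ne0 .$$

Then $\phi$ is jointly continuous and $x^*=0$ solves (P). Use the arcs

$$H_{u,x}(\theta)=\begin{cases}\theta(1-\theta)\,x/|x|+\theta^2x,&u=0,\ x\ne0,\\ u+\max(0,2\theta-1)(x-u),&\text{otherwise.}\end{cases}\tag{3.4}$$

The right derivative is $p(x/|x|)$ along arcs of the first kind and $0$ along the others, uniformly in $y$. Thus $\{G_x\}=K$ is convex. The set $\Omega(0,t)=K+t+\mathbb R_+^Y$ is closed, being the sum of a compact set and a closed set. All the hypotheses of [15, Theorem 3.1] hold, and so does (A-3).

Let $S$ be a set of at most $k$ points. The function $c=\operatorname{dist}(\cdot,S)-\int_0^1\operatorname{dist}(y,S)\,dy$ belongs to $K$. Since $\{\operatorname{dist}(\cdot,S)\le t\}$ has measure at most $2kt$, we have $c\le-1/(4k)$ on $S$. As (3.2) forces $\mu=0$, the rule (3.1) requires $\varepsilon\ge1/(4k)$. In particular, no exact rule with finitely many points exists. The gap in [15] lies in its Remark 2.1, where $\varepsilon$ tends to zero although the multipliers depend on it.

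By (3.3), $d^*(\gamma)\le1+1/\gamma$ here. With $\gamma=4/k$ and $k\ge4$, Theorem 3.1 gives $\varepsilon=O(1/k)$, which is the correct order.

**EXAMPLE 3.2.** Assumption (A-3) cannot be omitted. Take $X=\mathbb R$, $Y=[0,1]$, $g\equiv-1$, the arcs (3.4), and the continuous function

$$\phi(x,y)=x^2-x+\frac{4x^2y}{x^2+y^2},\qquad\phi(0,0)=0 .$$

For $0<x\le1$ we have $\phi(x,x)>0$, and for all other $x$ we have $x^2-x\ge0$. So $0$ solves (P). However, $G_x\equiv-\operatorname{sgn}x$. This family of constants is convexlike, has closed sets $\Omega(0,t)$, and satisfies $d^*(\gamma)\le1$ for all $\gamma$. Yet (3.1) and (3.2) cannot hold with $\varepsilon<1$.

**EXAMPLE 3.3.** The threshold $k>d$ and the leading coefficient of $\kappa$ are optimal, even for linear problems. Let $Y=\{1,\dots,p\}$, $\phi(x,y)=x_y$, $g\equiv-1$, and $W=\{x\in\mathbb R^p:\sum_yx_y=0\}$. Use straight arcs and the solution $x^*=0$.

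(i) Take $X=W$ and $p=d+1\ge2$. The set $Y$ is not shattered, so $d^*(\gamma)\le d$ for all $\gamma$. Any $k\le d$ coordinates can be made arbitrarily negative together. Hence no finite $\varepsilon$ is possible with $k\le d$.

(ii) Given $k$ and $\gamma$, take $p>k$ and

$$X=\{x\in W:-(1-k/p)\gamma<x_y<k\gamma/p\text{ for all }y\}.$$

Then $d^*(\gamma)=0$. The closure of $X$ contains every vector with $k$ coordinates equal to $-(1-k/p)\gamma$ and the others equal to $k\gamma/p$. So the rule requires $\varepsilon\ge(1-k/p)\gamma$. Letting $p\to\infty$, we see that $\kappa(k,d)$ cannot be replaced by a number below $1$ for any $k$ and $d$.

## 4. SUFFICIENT OPTIMALITY CONDITIONS

For CN data, the error in the multiplier rule bounds the error in the objective. We adapt the argument of [15, Theorem 4.1]. Let $X^0$ be the feasible set of (P). In this section and the next, right derivatives are assumed to exist along all the arcs $H_{u,x}$.

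**THEOREM 4.1.** *Let all $\phi(\cdot,y)$ and $g_j$ be CN with respect to the given arcs. Let $u\in X$, $y^i\in Y(u)$, $\lambda\in\mathbb R_+^k$ with $\sum\lambda_i=1$, $\mu\in\mathbb R^m_+$ and $\varepsilon\ge0$ satisfy*

$$\sum_i\lambda_i\phi^+(H_{u,x}(0),y^i)+\sum_j\mu_jg_j^+(H_{u,x}(0))\ge-\varepsilon\quad\forall x\in X,\qquad\sum_j\mu_jg_j(u)\ge0.\tag{4.1}$$

*Then $f(x)\ge f(u)-\varepsilon$ for all $x\in X^0$. In particular, $u$ solves (P) if $u\in X^0$ and $\varepsilon=0$.*

*Proof.* A CN function satisfies $\varphi(x)-\varphi(u)\ge\varphi^+(H_{u,x}(0))$. Hence, for $x\in X^0$,

$$f(x)\ge\sum_i\lambda_i\phi(x,y^i)+\sum_j\mu_jg_j(x)\ge\sum_i\lambda_i\phi(u,y^i)+\sum_j\mu_jg_j(u)-\varepsilon\ge f(u)-\varepsilon .\qquad∎$$

## 5. DUALITY

For a fixed positive integer $k$, consider the Mond–Weir type problem

$$(\mathrm D_k)\qquad\text{Maximize }\ \sum_{i=1}^k\lambda_i\phi(u,y^i)-\varepsilon$$

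over all $u\in X$, $y^i\in Y(u)$, $\lambda\in\mathbb R_+^k$ with $\sum\lambda_i=1$, $\mu\in\mathbb R_+^m$ and $\varepsilon\ge0$ that satisfy (4.1). The dual of [15] is obtained by requiring $\varepsilon=0$ and leaving $k$ free.

**THEOREM 5.1.** *Let all $\phi(\cdot,y)$ and $g_j$ be CN with respect to the given arcs, and let $x^*$ solve (P). Assume that (A-2) holds, that $\{G_x:x\in X\}$ is subconvexlike on $Z$, and that $X^-\ne\emptyset$. If $d^*(\gamma)\le d<k$, then*

$$f(x^*)-\kappa(k,d)\gamma\le\sup(\mathrm D_k)\le f(x^*).$$

*If $d^*(\gamma)$ is finite for every $\gamma>0$, then $\sup(\mathrm D_k)\to f(x^*)$ as $k\to\infty$. If $d^*(\gamma)\le d$ for every $\gamma>0$, then $(\mathrm D_{d+1})$ attains the value $f(x^*)$.*

*Proof.* The upper bound is Theorem 4.1. Since (A-3)(b) holds, Theorem 3.1 provides a feasible point of $(\mathrm D_k)$ with $u=x^*$ and $\varepsilon=\kappa(k,d)\gamma$. Its objective value is $f(x^*)-\varepsilon$, which gives the lower bound. The second assertion follows by letting first $k\to\infty$ and then $\gamma\to0$. The third follows from the exact case of Theorem 3.1. ∎
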